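# A Sharp Acceleration Threshold for Adan's Gradient-Difference Momentum on Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adan optimizer averages gradients with a coefficient $\beta_1$ and gradient differences with a separate coefficient $\beta_2$. Heavy-ball momentum is the case $\beta_2=0$ and Nesterov momentum is the case $\beta_2=\beta_1$. We determine when the extra freedom helps. We consider nonconvex objectives with Lipschitz gradient and Hessian, and gradient noise of variance at most $r\|\nabla f\|^2+\sigma^2$. For $\sigma=0$ we prove a phase transition at
$$\beta_2/\beta_1=r/2 .$$
Below this value, every choice of constant hyperparameters needs $\Omega(\epsilon^{-2})$ iterations to find an $\epsilon$-stationary point, however the iterates are averaged. This is the rate of plain SGD. The bound covers heavy ball and Adam for every $r>0$, and Nesterov's method for $r>2$. Above this value, Adan needs only $O(\epsilon^{-15/8})$ iterations, without restarts. We then show that one random factor in the learning rate lets restart-free Adan reach $O((1+r)\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2})$, which matches the lower bounds. All rates are free of the dimension and of logarithmic factors.

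## 1 Introduction

Deep networks are mostly trained by stochastic gradient methods with momentum. Adam [2] uses the heavy-ball form [3]. Adan, proposed by Xie et al. [1], starts from Nesterov's form [4] and writes it as an average of gradients plus an average of gradient differences. It then gives the two averages separate coefficients. The recommended values are $\beta_1=0.02$ and $\beta_2=0.08$, and Adan trains many architectures faster than Adam does.

However, the theory in [1] does not explain this design. Its $O(\epsilon^{-7/2})$ bound is proved for $\beta_1=\beta_2$ and needs restarts, which the main experiments omit. Moreover, SGD with iterate averaging attains the same rate up to logarithms [17]. So it has remained unclear whether separating $\beta_2$ from $\beta_1$ ever improves the convergence rate.

We show that it does when part of the gradient noise scales with the gradient. This noise model is standard [5]. For models that fit all their data, it reduces to the strong growth condition [6], which is the case $\sigma=0$.

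**Table 1.** Iterations needed to find an $\epsilon$-stationary point under Lipschitz gradient and Hessian, when the noise variance is at most $r\|\nabla f\|^2$. Here $r$ is fixed and $\epsilon\to0$. No method below uses restarts. The conditions for the upper bounds are shown without preconditioning; Section 4 includes it.

| Optimizer | Condition | Complexity | Result |
|---|---|---|---|
| Heavy ball, Adam | $r>0$ | $\Omega(\epsilon^{-2})$ | Theorem 2 |
| Nesterov | $r>2$ | $\Omega(\epsilon^{-2})$ | Theorem 2 |
| Adan | $\beta_2/\beta_1<r/2$ | $\Omega(\epsilon^{-2})$ | Theorem 2 |
| Adan | $\beta_2/\beta_1>r/2$ | $O(\epsilon^{-15/8})$ | Theorem 1 |
| Randomized Adan | $\beta_2/\beta_1=8(1+r)$ | $O((1+r)\epsilon^{-7/4})$ | Theorem 3 |
| Any first-order method | none | $\Omega((1+r)\epsilon^{-7/4})$ | Proposition 1 |

**Our contributions are as follows.**

Firstly, we prove that Adan with constant hyperparameters accelerates on general nonconvex problems once $\beta_2/\beta_1>r/2$. A suitable ratio therefore gives acceleration at every noise level $r$.

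Secondly, we prove that the constant $r/2$ cannot be lowered. Below it, the iterates have no $\epsilon$-stationary point in their affine hull for $\Omega(\epsilon^{-2})$ iterations. This separates Adan from heavy ball, Adam and Nesterov's method by a power of $1/\epsilon$.

Finally, we show that a randomized learning rate makes Adan optimal. The bound has the right dependence on the initial gap, both smoothness constants, both noise parameters and the accuracy, provided $1+r$ is at most of order $\epsilon^{-1/8}$.

## 2 Related Work

With exact gradients and a Lipschitz Hessian, accelerated methods reach $O(\epsilon^{-7/4})$ by exploiting negative curvature (with a logarithmic factor) [8] or by restarting [9, 10]. This rate is optimal for deterministic [11] and randomized [12] algorithms. The heavy-ball differential equation attains it with no safeguard [13]. In discrete time, Ushiyama and Sato [14] replace restarts by velocity control. Hermant et al. [15] replace them by the random parameters of the continuized method [16]. They observe that their method has a gradient term absent from the usual form of Nesterov's method, and suggest that it may be essential.

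With noise of bounded variance, the optimal rate is $\epsilon^{-7/2}$ [17, 18, 19]. A projected online-learning method attains $O(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2})$ [20]. These results do not cover noise that grows with the gradient.

For such noise, earlier work on acceleration has focused on convex problems. On least squares, heavy ball [22] and Nesterov's method [23] can fail to improve on SGD, while methods with an additional step size succeed [23, 24]. The closest work to ours is by Gupta, Siegel and Wojtowytsch [25]. For convex objectives, they show that Nesterov's method tolerates small multiplicative noise and that a second step size handles noise of any size; see also [6, 16]. The quasi-hyperbolic method [26] has the same freedom. Batch-size effects in regression models are studied in [27, 28]. So the idea that an extra gradient step offsets multiplicative noise is known. We establish it for general nonconvex objectives, find the exact threshold, and prove a matching complexity lower bound.

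Our proofs borrow several tools. The trapezoid inequality and the averaging argument come from [9, 10, 13]. Modified energies for heavy ball under a third-derivative bound appear in [30]. Exponential scaling of the step is due to Zhang and Cutkosky [21], and Theorem 3 can be read as an extension of [15] to noisy gradients and to Adan. Renewal equations for stochastic momentum on quadratics appear in [29].

## 3 Methodology

We minimize $f:\mathbb R^d\to\mathbb R$ from a point $x_0$ with $f(x_0)-f^*\le\Delta$, where $f^*=\inf f$. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

### 3.1 Preliminaries

Algorithm 1 is Adan without weight decay or restarts, started from zero buffers. As in the Lipschitz-Hessian analysis of [1], we omit bias correction and precondition with $n_{k-1}$. Squares and roots of vectors are element-wise. Our $\eta$ is the learning rate of [1] divided by the stabilizer $\delta$. The value $\delta=\infty$ means $P_k=I$.

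> **Algorithm 1: Adan and randomized Adan**
>
> **Input:** $x_0$, step size $\eta$, coefficients $\beta_1,\beta_2,\beta_3$, stabilizer $\delta\in(0,\infty]$, integers $T\ge2M$.
>
> Set $m_{-1}=v_{-1}=n_{-1}=g_{-1}=0$. For $k=0,\dots,T-1$:
> 1. Draw a stochastic gradient $g_k$ at $x_k$.
> 2. $m_k=(1-\beta_1)m_{k-1}+\beta_1g_k$.
> 3. $v_k=(1-\beta_2)v_{k-1}+\beta_2(g_k-g_{k-1})$.
> 4. $P_k=\operatorname{diag}\big(\delta/(\sqrt{n_{k-1}}+\delta)\big)$.
> 5. $x_{k+1}=x_k-\eta P_k\big(\omega_km_k+(1-\beta_2)v_k\big)$.
> 6. $n_k=(1-\beta_3)n_{k-1}+\beta_3\big(g_k+(1-\beta_2)(g_k-g_{k-1})\big)^2$.
>
> **Output:** $\bar x=\frac1M\sum_{k=t}^{t+M-1}x_k$, with $t$ uniform on $\{0,\dots,T-M-1\}$.

Adan uses $\omega_k=1$. *Randomized Adan* draws each $\omega_k$ independently from the exponential distribution with mean one.

### 3.2 The Role of the Gradient Difference

Write $\lambda=\beta_2/\beta_1$. The following reformulation is proved in Appendix B.1.

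**Lemma 1.** *Let $\tilde m_k=(1-\beta_2)\tilde m_{k-1}+\beta_2g_k$ with $\tilde m_{-1}=0$, and let $e_k=\tilde m_k-\lambda m_k$. Then $v_k=\tilde m_k-\tilde m_{k-1}$, and*
$$(1-\beta_2)v_k=\beta_2(g_k-\tilde m_k)=\beta_2(1-\beta_2)(g_k-\tilde m_{k-1}),\tag{1}$$
$$\|e_k\|^2\le(1-\beta_2)\|e_{k-1}\|^2+\beta_2(1-\lambda)^2\|m_{k-1}\|^2.\tag{2}$$

For $P_k=I$ and $\omega_k=1$, the choice $\lambda=0$ is heavy ball. The choice $\lambda=1$ gives $x_{k+1}=x_k-\eta((1-\beta_1)m_k+\beta_1g_k)$, which is Nesterov's method.

Equation (1) suggests where the threshold comes from. The momentum stores a kinetic energy $\frac{\eta}{2\beta_1}\|m_k\|^2$, and noise adds about $\frac r2\eta\beta_1\|\nabla f\|^2$ to it in each step. The gradient difference contains a plain gradient step of size $\eta\beta_2$, which removes about $\eta\beta_2\|\nabla f\|^2$. The two amounts balance at $\lambda=r/2$. Section 4 makes this precise in both directions.

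## 4 Convergence Analysis

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz and the Hessian $\nabla^2f$ is $\rho$-Lipschitz.

**Assumption 2 (Noise).** We have $g_k=\nabla f(x_k)+\xi_k$. Conditionally on the past, $\mathbb E\xi_k=0$ and $\mathbb E\|\xi_k\|^2\le r\|\nabla f(x_k)\|^2+\sigma^2$.

**Assumption 3 (Preconditioner).** Either $\delta=\infty$, and we set $p=1$; or $\|g_k\|_\infty\le c_\infty/3$ almost surely during the run, as in [1], and we set $p=\delta/(c_\infty+\delta)$.

We use two dimensionless quantities, both assumed to be at least one:
$$N=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad\kappa=\frac L{\sqrt{\rho\epsilon}}.$$
The classical rate of SGD for $\sigma=0$ and fixed $r$ is $N\kappa=\Delta L\epsilon^{-2}$. The optimal rate with exact gradients is $N\sqrt\kappa=\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$. Both upper bounds below use the parameters
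$$\beta_1=\frac1M,\quad\beta_2=\lambda\beta_1,\quad\beta_3\le\frac{\beta_1^2}{C_2},\quad\eta=\frac{\beta_1}{\sqrt{\rho\epsilon}},\quad T=\lceil C_1N\rceil M.\tag{3}$$

**Above the threshold.** The first theorem is proved in Appendix B.2.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\lambda>r/(2p)$. There are constants $C_1,C_2$, depending only on $(r,\lambda,p)$, with the following property. For every integer*
$$M\ge C_2\big(\kappa^{2/3}+N^{1/4}+\sigma^2/\epsilon^2\big),$$
*Adan with parameters (3) outputs an $\epsilon$-stationary point with probability at least $9/10$. With the smallest such $M$, the number of iterations is*
$$O\big(\Delta L^{2/3}\rho^{1/6}\epsilon^{-11/6}+\Delta^{5/4}\rho^{5/8}\epsilon^{-15/8}+\Delta\sigma^2\rho^{1/2}\epsilon^{-7/2}\big).$$

Theorem 1 recovers the $\epsilon^{-7/2}$ rate of [1] without restarts. For $\sigma=0$ it gives $O(\epsilon^{-15/8})$. We use it to locate the threshold and make no claim that the exponent $15/8$ is optimal.

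**Below the threshold.** The converse is proved in Appendix B.3.

**Theorem 2.** *Fix $r>0$ and $0\le\bar\lambda<r/2$. There is $c=c(r,\bar\lambda)>0$ such that the following holds whenever $\epsilon\le c\rho\Delta/L$. Take any*
$$\eta>0,\quad\beta_1\in(0,1],\quad0\le\beta_2\le\min\{1,\bar\lambda\beta_1\},\quad\beta_3\in[0,1],\quad\delta\in(0,\infty],$$
*and let $T=\lfloor c\Delta L/\epsilon^2\rfloor$. There is a problem with initial gap at most $\Delta$, satisfying Assumptions 1 and 2 with $\sigma=0$, on which Adan has the following property with probability at least $9/10$:*
$$\|\nabla f(x)\|\ge2\epsilon\quad\text{for every }x\text{ in the affine hull of }x_0,\dots,x_T.$$
*The problem can be chosen to satisfy Assumption 3 for any given $c_\infty>0$. The conclusion also holds if $n_k$ averages $g_k^2$ and $P_k$ uses $n_k$, as in Adam.*

Theorem 2 applies to every way of averaging the iterates, including ways that depend on the observed gradients. Its rate is attained by SGD, which is the case $\beta_1=1$, $\beta_2=0$, $\delta=\infty$. Together, Theorems 1 and 2 place the threshold exactly at $r/2$ when $\delta=\infty$. With preconditioning it lies between $r/2$ and $r/(2p)$, and this interval closes as $c_\infty/\delta\to0$.

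The threshold can also be read as a batch size. Suppose one sample has noise variance $B\|\nabla f\|^2$, so that $B$ is the gradient noise scale of [7]. A minibatch of size $b$ has $r=B/b$, and the threshold becomes
$$b=\frac{\beta_1}{2\beta_2}\,B.$$
Thus Nesterov's method accelerates for $b>B/2$, and Adan with its default ratio accelerates for $b>B/8$. Heavy ball does not accelerate at any fixed batch size.

**The optimal rate.** The last theorem is proved in Appendix B.4.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and let $\lambda=8(1+r)/p$. There are constants $C_1,C_2$, depending only on $p$, with the following property. For every integer*
$$M\ge C_2\big((1+r)\sqrt\kappa+(1+r)^3+\sigma^2/\epsilon^2\big),$$
*randomized Adan with parameters (3) outputs an $\epsilon$-stationary point with probability at least $9/10$. If $1+r\le\kappa^{1/4}$, the smallest such $M$ gives*
$$T=O\big((1+r)\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}+\Delta\sigma^2\rho^{1/2}\epsilon^{-7/2}\big).$$

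Both terms match lower bounds, as explained in Appendix A. The method uses one stochastic gradient per iteration, and it needs no function values, clipping or restarts.

## 5 Conclusion

Separating Adan's two momentum coefficients changes its worst-case convergence rate. When the noise scales with the gradient, the ratio $\beta_2/\beta_1$ decides whether constant-parameter momentum improves on SGD, and the critical value is half the noise-to-signal ratio $r$. With a large enough ratio and a randomized learning rate, Adan attains the optimal complexity without restarts.

---

## Appendix A: Discussion on Convergence Results

### A.1 Discussion about Lower Bounds

We use the following result of Zhang et al. [12, Theorem 3.1]. There are absolute constants $c,C>0$ such that, if $\kappa\ge C$ and $N\ge C$, then in sufficiently high dimension every randomized algorithm with exact values and gradients needs $cN\sqrt\kappa$ queries to succeed with probability $2/3$ on all functions with gap $\Delta$ that satisfy Assumption 1.

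**Proposition 1.** *In this regime, any algorithm that sees only stochastic gradients and succeeds with probability $9/10$ under Assumptions 1 and 2 needs $\Omega((1+r)N\sqrt\kappa)$ queries, even if $\sigma=0$.*

*Proof.* Let the oracle return $(1+r)\nabla f(x)$ with probability $1/(1+r)$, and zero otherwise. It is unbiased and has variance $r\|\nabla f(x)\|^2$. A run with $T$ queries can be simulated with $T/(1+r)$ exact gradients in expectation. Abort the simulation if it needs more than $5T/(1+r)$ of them. By Markov's inequality it still succeeds with probability at least $7/10$. Hence $5T/(1+r)\ge cN\sqrt\kappa$. ∎

The second term in Theorem 3 is the lower bound of Arjevani et al. [19]. For $r=0$, $\kappa\ge1$ and $\epsilon=O(\sigma)$, they show that zero-respecting first-order algorithms, a class that contains Adan, need $\Omega(\Delta\sigma^2\rho^{1/2}\epsilon^{-7/2})$ queries.

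### A.2 Discussion about Scope

We do not treat the boundary case $\lambda=r/2$. Theorem 2 concerns constant hyperparameters that are chosen independently of the dimension. Some restriction on schedules is necessary, since a schedule can accumulate gradients and so imitate a larger batch. Weight decay and bias correction are not covered. As in [1], the constants in the upper bounds deteriorate as $\delta/c_\infty\to0$.

## Appendix B: Technical Proofs

Write $\beta=\beta_1$, $a_k=\nabla f(x_k)$, $\langle x,y\rangle_P=x^\top Py$ and $\|x\|_P^2=\langle x,x\rangle_P$. Let $\mathbb E_k$ denote expectation conditional on everything that precedes the draw of $g_k$. Thus $x_k$ and $P_k$ are known to $\mathbb E_k$. All second moments below are finite, by induction on $k$.

Under Assumption 3 with $\delta<\infty$, each entry of $n_k$ lies in $[0,c_\infty^2]$ and changes by at most $\beta_3c_\infty^2$ per step. So each entry of $\sqrt{n_k}$ changes by at most $\sqrt{\beta_3}\,c_\infty$. With $P_{-1}=I$, it follows that
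$$pI\preceq P_k\preceq I,\qquad\|P_k-P_{k-1}\|\le\nu:=\sqrt{\beta_3}/p.\tag{4}$$
This is trivial when $\delta=\infty$. Two auxiliary lemmas are deferred to Appendix B.5.

### B.1 Proof of Lemma 1

The sequence $\tilde m_k-\tilde m_{k-1}$ has the same recursion and initial value as $v_k$, so the two are equal. Hence $v_k=\beta_2(g_k-\tilde m_{k-1})$, which gives (1). Subtracting $\lambda$ times the recursion for $m_k$ from the recursion for $\tilde m_k$ gives
$$e_k=(1-\beta_2)e_{k-1}+\beta_2(1-\lambda)m_{k-1}.$$
Convexity of the squared norm gives (2). ∎

### B.2 Acceleration above the Threshold: Proof of Theorem 1

In this subsection, constants depend only on $(r,\lambda,p)$. Put
$$\vartheta=\max\{\sqrt\beta,\ L\eta\sqrt\beta,\ \nu/\beta\}.$$
Since $L\eta\sqrt\beta=\kappa\beta^{3/2}$, taking $C_2$ large makes $\vartheta$ and $\beta^2\sqrt N$ as small as we wish. In particular we may assume $\vartheta\le1$ and $\beta_2\le1$.

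**Step 1: The energy.** Let $\theta=p/(2\lambda(1+\lambda)^2)$ and define
$$V_k=f(x_k)-f^*+\frac\eta2\langle a_k,m_{k-1}\rangle_{P_k}+\frac\eta{2\beta}\|m_{k-1}\|_{P_k}^2+\frac{\theta\eta}\beta\|e_{k-1}\|^2.$$
Then $V_0\le\Delta$. The cross term is at least $-\frac\eta{4\beta}\|m_{k-1}\|^2_{P_k}-\frac{\eta\beta}4\|a_k\|^2$. Also $f(x_k)-f^*\ge\|a_k\|^2/(2L)$ and $L\eta\beta\le\vartheta^2\le1$. Therefore
$$V_k\ge\frac{p\eta}{4\beta}\|m_{k-1}\|^2.\tag{5}$$

**Step 2: One iteration.** Fix $k$ and abbreviate
$$a=a_k,\quad a'=a_{k+1},\quad m=m_{k-1},\quad m'=m_k,\quad e=e_{k-1},\quad g=g_k,\quad P=P_k.$$
Define
$$Q_k=\|m\|^2+\|e\|^2+\beta\|a\|^2,\qquad Z_k=Q_k+\beta\|\xi_k\|^2.$$
Assumption 2 gives $\mathbb E_kZ_k\le(1+r)Q_k+\beta\sigma^2$.

By (1), $x_{k+1}-x_k=-\eta Pd$, where $d=m'+\lambda\beta(g-\tilde m_k)$. The quantities $\sqrt\beta\|g\|$, $\|m'\|$, $\|e_k\|$, $\|\tilde m_k\|$ and $\|d\|$ are all $O(\sqrt{Z_k})$. Moreover,
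$$\|d-m\|=O(\sqrt{\beta Z_k}),\qquad\sqrt\beta\,\|a'-a\|\le\sqrt\beta L\eta\|d\|=O(\vartheta\sqrt{Z_k}).\tag{6}$$

Apply Lemma 3 with $d_1=-\eta Pm$ and $d_2=-\eta P(d-m)$. By (6), $L\|d_2\|^2=O(\vartheta\eta Z_k)$. Hence
$$f(x_{k+1})-f(x_k)\le-\frac\eta2\langle a+a',d\rangle_P+\rho\eta^3\|m\|^3+O(\vartheta\eta Z_k).$$
Adding the change of the cross term cancels $\langle a',m'\rangle_P$:
$$\begin{aligned}
&f(x_{k+1})-f(x_k)+\frac\eta2\big(\langle a',m'\rangle_P-\langle a,m\rangle_P\big)\\
&\quad\le-\frac\eta2\langle a,m+m'\rangle_P-\frac{\eta\lambda\beta}2\langle a+a',g-\tilde m_k\rangle_P+\rho\eta^3\|m\|^3+O(\vartheta\eta Z_k)\\
&\quad=-\eta\langle a,m\rangle_P-\eta\beta\big(\lambda+\tfrac12\big)\langle a,g\rangle_P+\rho\eta^3\|m\|^3+O(\vartheta\eta Z_k).
\end{aligned}\tag{7}$$
In the last line we used $m'=m+\beta(g-m)$. We also absorbed $\eta\beta\langle a,m\rangle_P$, $\eta\beta\langle a+a',\tilde m_k\rangle_P$ and $\eta\beta\langle a'-a,g\rangle_P$ into the error term, using the bounds above.

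The same formula for $m'$ gives
$$\frac\eta{2\beta}\big(\|m'\|_P^2-\|m\|_P^2\big)=\eta\langle m,g\rangle_P-\eta\|m\|_P^2+\frac{\eta\beta}2\|g\|_P^2+O(\vartheta\eta Z_k).\tag{8}$$
By (2) and the choice of $\theta$,
$$\frac{\theta\eta}\beta\big(\|e_k\|^2-\|e\|^2\big)\le\frac{p\eta}2\|m\|^2-\theta\lambda\eta\|e\|^2.\tag{9}$$
By (4), replacing $P$ with $P_{k+1}$ in $V_{k+1}$ costs $O(\nu\eta Z_k/\beta)=O(\vartheta\eta Z_k)$.

Now add (7)–(9) and take $\mathbb E_k$. The terms in $\langle a,m\rangle_P$ cancel. Since
$$\mathbb E_k\|g\|_P^2\le\|a\|_P^2+r\|a\|^2+\sigma^2,$$
we obtain
$$\begin{aligned}
\mathbb E_kV_{k+1}\le V_k&-\eta\Big[\frac p2\|m\|^2+\theta\lambda\|e\|^2+\Big(p\lambda-\frac r2\Big)\beta\|a\|^2\Big]\\
&+\frac{\eta\beta\sigma^2}2+\rho\eta^3\|m\|^3+O(\vartheta\eta\,\mathbb E_kZ_k).
\end{aligned}$$
The hypothesis $p\lambda>r/2$ makes the bracket at least $2c_0Q_k$ for a constant $c_0>0$.

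Suppose $V_k\le40\Delta$. Then (5) gives
$$\rho\eta^2\|m\|=O\big(\sqrt{\rho^2\eta^3\beta\Delta}\big)=O(\beta^2\sqrt N).$$
So for $C_2$ large,
$$\mathbb E_kV_{k+1}\le V_k-c_0\eta Q_k+\eta\beta\sigma^2\qquad\text{whenever }V_k\le40\Delta.\tag{10}$$

**Step 3: Stopping.** Let $\tau=\min\{k:V_k>40\Delta\}$. Summing (10) over $k<T\wedge\tau$ gives
$$\mathbb EV_{T\wedge\tau}+c_0\eta\,\mathbb E\sum_{k<T\wedge\tau}Q_k\le\Delta+T\eta\beta\sigma^2.$$
For $C_1\ge1$, (3) gives $T\eta\beta\sigma^2\le2C_1\Delta\sigma^2/(M\epsilon^2)$. This is at most $\Delta$ if $C_2\ge2C_1$. Since $V_k\ge0$, Markov's inequality gives $\mathbb P(\tau\le T)\le1/20$.

The quantity $J_k$ in Lemma 4 is $O(Z_k)$. Hence
$$\frac1T\,\mathbb E\sum_{k<T\wedge\tau}J_k=O\Big(\frac\Delta{\eta T}+\beta\sigma^2\Big)=O\Big(\frac{\epsilon^2}{C_1}+\frac{\epsilon^2}{C_2}\Big).\tag{11}$$
Choose $C_1$ large, and then $C_2$ large. Lemma 4 completes the proof. ∎

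### B.3 No Acceleration below the Threshold: Proof of Theorem 2

The hard function has a long gentle slope, a quadratic bowl, and a hidden direction of descent at the bottom of the bowl. A small learning rate cannot cross the slope in time. A large learning rate lets the noise keep the iterates away from the bottom, so the hidden direction is never found.

In this subsection, constants depend only on $(r,\bar\lambda)$. Put $s=\eta\beta_1$ and $\lambda=\beta_2/\beta_1\in[0,\bar\lambda]$.

#### B.3.1 Response on a quadratic

Run Adan with $P_k=I$ on $\frac\mu2\|u\|^2$, so that $g_k=\mu u_k+\xi_k$. By linearity,
$$u_k=G_ku_0-\frac1\mu\sum_{n=1}^kH_n\xi_{k-n}\tag{12}$$
for scalar sequences $G$ and $H$. Put $h=s\mu$. Taking $z$-transforms in Algorithm 1 gives
$$\sum_{n\ge1}H_nz^{-n}=\frac{\mathcal N(z)}{\mathcal D(z)},\qquad\sum_{n\ge0}G_nz^{-n}=\frac{z(z-1+\beta_1)(z-1+\beta_2)}{\mathcal D(z)},$$
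where
$$\mathcal N(z)=h\big[z(z-1+\beta_2)+\lambda(1-\beta_2)(z-1)(z-1+\beta_1)\big],$$
$$\mathcal D(z)=(z-1)(z-1+\beta_1)(z-1+\beta_2)+\mathcal N(z).$$
In particular $H_1\ge h$.

**Lemma 2.** *There are constants $h_0,\alpha_0,t_0,c_1>0$ with the following property. Suppose $h\le h_0$ and $\alpha:=\beta_1/h\le\alpha_0$, and put $n_0=\lceil t_0/h\rceil$. If a nonnegative sequence satisfies*
$$q_k\ge G_k^2+r\sum_{n=1}^kH_n^2\,q_{k-n}\qquad(0\le k\le T),\tag{13}$$
*then $q_k\ge c_1$ for $n_0\le k\le T$.*

*Proof.* Since $\bar\lambda<r/2$, we can choose $\alpha_0$ and $t_0$ such that
$$\frac r2\int_0^{t_0}e^{-(\bar\lambda+\alpha_0)t}\,dt>1.\tag{14}$$
All error terms below refer to $h\to0$ and are uniform in $\lambda\le\bar\lambda$ and $\alpha\le\alpha_0$.

Substitute $z=1+\sqrt h\,X$, $\beta_1=\alpha h$ and $\beta_2=\lambda\alpha h$. As polynomials in $X$,
$$h^{-3/2}\mathcal N=X+O(\sqrt h),$$
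$$h^{-3/2}\mathcal D=X^3+X+\sqrt h\,\big[(1+\lambda)(1+\alpha)X^2+\lambda\alpha\big]+O(h).$$
The roots of $X^3+X$ are simple. So the roots of $\mathcal D$ are
$$X_0=O(\sqrt h),\qquad X_\pm=\pm i-\tfrac12(1+\lambda+\alpha)\sqrt h+O(h).$$
In the variable $z$, this means $z_0=1+O(h)$ and
$$|z_\pm|^2=1-(\lambda+\alpha)h+O(h^{3/2}),\qquad\varphi:=\arg z_+=\sqrt h+O(h).$$

At each root, $\mathcal D'(z)=h(3X^2+1+O(\sqrt h))$. Therefore the residues of $\mathcal N/\mathcal D$ are $\mp\frac i2\sqrt h+O(h)$ at $z_\pm$ and $O(h)$ at $z_0$. The residues of $(z-1+\beta_1)(z-1+\beta_2)/\mathcal D$ are $\frac12+O(\sqrt h)$ at $z_\pm$ and $O(\sqrt h)$ at $z_0$. It follows that, for $n\le2n_0$,
$$H_n=\sqrt h\,e^{-(\lambda+\alpha)hn/2}\sin n\varphi+O(h),\qquad G_n=e^{-(\lambda+\alpha)hn/2}\cos n\varphi+O(\sqrt h).$$

We now use that a geometric sum with ratio $e^{O(h)\pm2i\varphi}$ or $e^{\pm4i\varphi}$ and $O(1/h)$ terms is $O(h^{-1/2})$. First, by (14), for small $h$,
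$$r\sum_{n=1}^{n_0}H_n^2=\frac r2\int_0^{t_0}e^{-(\lambda+\alpha)t}\,dt+O(\sqrt h)\ge1.\tag{15}$$
Second, for $n_0\le k\le2n_0$,
$$\sum_{n=1}^k\sin^2(n\varphi)\cos^2((k-n)\varphi)=\frac k4\Big(1-\frac{\cos2k\varphi}2\Big)+O(h^{-1/2})\ge\frac k8-O(h^{-1/2}).$$
Inequality (13) implies $q_j\ge G_j^2$. So for $k$ in this range and $h$ small,
$$q_k\ge r\sum_{n=1}^kH_n^2G_{k-n}^2\ge\frac{rt_0}8e^{-3(\bar\lambda+\alpha_0)t_0}-O(\sqrt h)\ge c_1>0.$$
For $k>2n_0$, (13) and (15) give $q_k\ge\min_{1\le n\le n_0}q_{k-n}$. Induction on $k$ finishes the proof. ∎

#### B.3.2 The hard problem

Choose the curvature
$$\mu=\begin{cases}L/2,&sL\ge2/\sqrt r,\\ \min\{L/2,\ h_0/s\},&sL<2/\sqrt r.\end{cases}$$
Then $c_2L\le\mu\le L/2$, where $c_2=\min\{1/2,\ h_0\sqrt r/2\}$.

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\ell=A\sqrt{\epsilon/\rho}$, where $A$ is a large constant, and let $Y=\Delta/(8\epsilon)$. Define
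$$\psi(y)=2\epsilon\int_y^\infty\Big[1-S\Big(\frac{t-Y}\ell-1\Big)\Big]dt.$$
Thus $\psi\ge0$ and $-2\epsilon\le\psi'\le0$, with $\psi'=-2\epsilon$ on $(-\infty,Y+\ell]$.

Let $D$ be a large integer and $\zeta_*=D^{-1/2}(1,\dots,1)\in\mathbb R^D$. For $x=(u,\mathbf y,\mathbf w)\in\mathbb R^{3D}$, put $y=\langle\zeta_*,\mathbf y\rangle$ and $w=\langle\zeta_*,\mathbf w\rangle$. Define
$$f_0(x)=\frac\mu2\|u\|^2+\psi(y),$$
$$f(x)=f_0(x)+2\epsilon\ell\,S\Big(\frac{y-Y}\ell\Big)\,S\Big(2-\frac{\|u\|}\ell\Big)\sin\frac w\ell.$$
The initial point is $x_0=(\sqrt{\Delta/(2\mu)}\,\zeta_*,0,0)$. The oracle returns
$$g=\nabla f(x)+\sqrt r\,\|\nabla f(x)\|\,(\zeta,0,0),$$
where $\zeta$ is uniform on $\{\pm D^{-1/2}\}^D$. It satisfies Assumption 2 with $\sigma=0$.

*Smoothness.* The second and third derivatives of $f-\frac\mu2\|u\|^2$ have norms $O(\epsilon/\ell)=O(L/A)$ and $O(\epsilon/\ell^2)=O(\rho/A^2)$, uniformly in $D$. Here we used $\kappa\ge1$. So Assumption 1 holds for $A$ large. We also take $A\ge2/c_2$, which ensures $\mu\ell\ge2\epsilon$.

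*Initial gap.* The gap is at most $\Delta/4+2\epsilon(Y+2\ell)+2\epsilon\ell=\Delta/2+6A\Delta/N$. The hypothesis $\epsilon\le c\rho\Delta/L$ says that $N\ge\kappa/c$. So the gap is at most $\Delta$ for $c$ small.

*No stationary point has $w=0$.* Consider a point with $w=0$.

- If $y\le Y+\ell$, the derivative in $y$ is $-2\epsilon$.
- If $\|u\|\ge\ell$, the gradient in $u$ has norm at least $\mu\ell\ge2\epsilon$.
- Otherwise, the derivative in $w$ is $2\epsilon$.

Hence $\|\nabla f\|\ge2\epsilon$ on the whole hyperplane $w=0$.

It remains to show that the iterates stay in this hyperplane. We have $f=f_0$ on the open set where $y<Y$ or $\|u\|>2\ell$. Consider the run on $f_0$, with the oracle defined by the same formula. If $x_0,\dots,x_T$ all lie in that open set, this run coincides with the run on $f$, and $w_k=0$ for all $k\le T$.

#### B.3.3 The limiting run

We first analyze the run on $f_0$ when $P_k=I$ and the vectors $\zeta_*,\zeta_0,\dots,\zeta_T$ are exactly orthonormal. We claim that
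$$y_k\le Y/2\quad\text{or}\quad\|u_k\|\ge3\ell\qquad\text{for every }k\le T.\tag{16}$$

Summing the updates and using Lemma 1 gives $y_k=\sum_{n=1}^kW_n|\psi'(y_{k-n})|$, where
$$W_n=\eta\big[1-(1-\beta_1)^n+\beta_2(1-\beta_2)^n\big]\le\min\{2\eta,\ (1+\bar\lambda)sn\}.$$
Since $k\le c\Delta L/\epsilon^2$, we get
$$y_k=O\big(cY\cdot L\min\{\eta,sk\}\big).\tag{17}$$

Next put $q_k=\|u_k\|^2/\|u_0\|^2$. Orthogonality in (12), together with $\|\nabla f_0(x_j)\|\ge\mu\|u_j\|$, shows that $q$ satisfies (13). We have $\|u_0\|^2\ge\Delta/L$ and $\ell^2=A^2\epsilon/\rho\le A^2c\Delta/L$. So for $c$ small,
$$q_k\ge\min\{1,c_1\}\quad\Longrightarrow\quad\|u_k\|\ge3\ell.\tag{18}$$

There are three cases.

1. Suppose $sL\ge2/\sqrt r$. Then $rH_1^2\ge1$, so (13) gives $q_k\ge q_{k-1}\ge\dots\ge q_0=1$. Now apply (18).
2. Suppose $\eta L\le1/(c_2\alpha_0)$. Then (17) gives $y_k\le Y/2$ for all $k\le T$, if $c$ is small.
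3. Otherwise $h\le h_0$ and $\alpha=1/(\eta\mu)\le\alpha_0$, so Lemma 2 applies. For $k\ge n_0$, use (18). For $k<n_0$ we have $sk\le t_0/\mu\le t_0/(c_2L)$, so (17) gives $y_k\le Y/2$ if $c$ is small.

This proves (16).

#### B.3.4 Passing to finite dimension

Keep $T$ and all hyperparameters fixed, and let $D\to\infty$. The Gram matrix of $\zeta_*,\zeta_0,\dots,\zeta_T$ tends to the identity in probability. When $P_k=I$, each $\|u_k\|$ is a continuous function of this Gram matrix, and $y_k$ does not depend on it. So these quantities converge in probability to those of the limiting run.

Now let $\delta<\infty$. By induction on $k\le T$, every entry of $x_k$ and $g_k$ is $O(D^{-1/2})$. This holds for every realization, on both $f$ and $f_0$, with constants that may depend on all parameters except $D$. It gives Assumption 3 for large $D$. It also gives $\|P_k-I\|=O(D^{-1/2})$, for Adam's preconditioner as well as Adan's. The oracle is Lipschitz in $x$, uniformly in $D$. Hence the preconditioned run stays within distance $O(D^{-1/2})$ of the run with $P_k=I$ and the same samples.

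Therefore, for large $D$, (16) implies that with probability at least $9/10$ every $k\le T$ has $y_k<Y$ or $\|u_k\|>2\ell$. On this event the affine hull of $x_0,\dots,x_T$ lies in the hyperplane $w=0$. ∎

### B.4 The Optimal Rate: Proof of Theorem 3

In this subsection, constants depend only on $p$. We have $\lambda\ge8$ and $1+r=p\lambda/8$. Since $L\eta\beta=\kappa\beta^2$, taking $C_2$ large ensures
$$L\eta\beta\lambda^2\le1,\qquad16\beta\lambda^3\le p,\qquad4\nu\le p\beta.\tag{19}$$
In particular $\beta_2\le1/2$. Put $\gamma=\eta\beta_2(1-\beta_2)\in[\eta\beta\lambda/2,\ \eta\beta\lambda]$. By (1), the update splits into two steps:
$$\hat x_k=x_k-\gamma P_k(g_k-\tilde m_{k-1}),\qquad x_{k+1}=\hat x_k-\omega_k\eta P_km_k.$$
Set $\hat x_{-1}=x_0$.

**The momentum step.** If $\omega$ is exponential with mean one, integration by parts gives $\mathbb E\phi(\omega)-\phi(0)=\mathbb E\phi'(\omega)$ for smooth $\phi$ of quadratic growth with $\phi'$ of linear growth. Applying this along the step gives
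$$\mathbb E\big[f(x_k)-f(\hat x_{k-1})\big]=-\eta\,\mathbb E\langle a_k,m_{k-1}\rangle_{P_{k-1}}.\tag{20}$$

**The gradient-difference step.** By smoothness,
$$\mathbb E_kf(\hat x_k)-f(x_k)\le-\gamma\|a_k\|_{P_k}^2+\gamma\langle a_k,\tilde m_{k-1}\rangle_{P_k}+L\gamma^2\big(\mathbb E_k\|g_k\|^2+\|\tilde m_{k-1}\|^2\big).$$
We have $\mathbb E_k\|g_k\|^2\le(1+r)\|a_k\|^2+\sigma^2$. From (19), $L\gamma(1+r)\le p/8$ and $L\gamma^2\le\min\{\gamma/2,\ \eta\beta\}$. Young's inequality then gives
$$\mathbb E_kf(\hat x_k)-f(x_k)\le-\frac{3p\gamma}8\|a_k\|^2+\gamma\|\tilde m_{k-1}\|^2+\eta\beta\sigma^2.\tag{21}$$

**The kinetic energy.** Let $K_k=\frac{\eta}{2\beta(1-\beta)}\|m_k\|_{P_k}^2$. Replace $P_k$ with $P_{k-1}$ using (4), and expand $m_k=(1-\beta)m_{k-1}+\beta g_k$. This gives
$$K_k-K_{k-1}\le-p\eta\|m_{k-1}\|^2+\eta\langle m_{k-1},g_k\rangle_{P_{k-1}}+\eta\beta\|g_k\|^2+\frac{\eta\nu}\beta\|m_k\|^2.\tag{22}$$
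Here $\eta\beta\,\mathbb E_k\|g_k\|^2\le\frac{p\gamma}4\|a_k\|^2+\eta\beta\sigma^2$.

**Summation.** Add (20)–(22) in expectation and sum over $0\le k<T$. The inner products cancel. Using $K_{T-1}\ge p\eta\|m_{T-1}\|^2$, we get
$$p\eta\sum_k\mathbb E\|m_k\|^2+\frac{p\gamma}8\sum_k\mathbb E\|a_k\|^2\le\Delta+2T\eta\beta\sigma^2+\gamma\sum_k\mathbb E\|\tilde m_k\|^2+\frac{\eta\nu}\beta\sum_k\mathbb E\|m_k\|^2.$$
Summing (2) gives $\sum_k\|e_k\|^2\le(1-\lambda)^2\sum_k\|m_k\|^2$. Hence $\sum_k\|\tilde m_k\|^2\le4\lambda^2\sum_k\|m_k\|^2$. By (19), the last two terms on the right are together at most $\frac{p\eta}2\sum_k\mathbb E\|m_k\|^2$. Therefore
$$\sum_{k<T}\mathbb E\big(\|m_k\|^2+\beta\lambda\|a_k\|^2\big)=O\big(\Delta/\eta+T\beta\sigma^2\big).\tag{23}$$

It remains to bound the other terms of $J_k$ in Lemma 4. We have $\beta\,\mathbb E\|\xi_k\|^2\le\beta\lambda\,\mathbb E\|a_k\|^2+\beta\sigma^2$. Since $\omega_k$ is independent of $m_k$ and $\mathbb E\omega_k^2=2$,
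$$\eta^{-2}\,\mathbb E\|x_{k+1}-x_k\|^2\le6\,\mathbb E\|m_k\|^2+3\beta^2\lambda^2\,\mathbb E\big(\lambda\|a_k\|^2+\sigma^2+\|\tilde m_{k-1}\|^2\big).$$
Because $\beta\lambda^3\le1$, the sums of these terms over $k<T$ are also bounded by the right side of (23). So (11) holds with $\tau=\infty$. Choosing $C_1$ and $C_2$ large and applying Lemma 4 completes the proof. ∎

### B.5 Auxiliary Lemmas

**Lemma 3.** *Under Assumption 1, if $x'=x+d_1+d_2$, then*
$$f(x')-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(x'),\,x'-x\rangle+\rho\|d_1\|^3+4L\|d_2\|^2.$$

*Proof.* The error of the trapezoid rule along the segment is at most $\frac\rho{12}\|x'-x\|^3$ by the Lipschitz Hessian [10, Lemma 3.2]. It is also at most $L\|x'-x\|^2$ by the Lipschitz gradient. Use the first bound if $\|d_2\|\le\|d_1\|$, and the second otherwise. ∎

**Lemma 4.** *Use the parameters (3) with $T\ge2M$, and let*
$$J_k=\|m_{k-1}\|^2+\beta\|\xi_k\|^2+\eta^{-2}\|x_{k+1}-x_k\|^2.$$
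*Let $\tau$ be a random time such that each event $\{k<\tau\}$ is known before $g_k$ is drawn. Suppose that*
$$\mathbb P(\tau\le T)\le\frac1{20},\qquad\mathbb E\sum_{k<T\wedge\tau}J_k\le T\varrho^2,\qquad\varrho=\frac\epsilon{200}.$$
*Then $\|\nabla f(\bar x)\|\le\epsilon$ with probability at least $9/10$.*

*Proof.* Let $\mathcal E=\{\tau>T\}$. The start $t$ of the output window is uniform on at least $T/2$ values. So for each $0\le i\le M$,
$$\mathbb E\big[\mathbf 1_{\{t+i<\tau\}}J_{t+i}\big]\le2\varrho^2.$$
Write $\operatorname{avg}$ for the mean over $k=t,\dots,t+M-1$.

Summing $m_k-m_{k-1}=\beta(g_k-m_{k-1})$ and using $\beta M=1$ gives
$$\operatorname{avg}g_k=m_{t+M-1}-m_{t-1}+\operatorname{avg}m_{k-1}.$$
Hence $\mathbb E[\mathbf 1_{\mathcal E}\|\operatorname{avg}g_k\|]\le3\sqrt2\,\varrho$.

The vectors $\mathbf 1_{\{k<\tau\}}\xi_k$ are martingale differences. Hence $\mathbb E[\mathbf 1_{\mathcal E}\|\operatorname{avg}\xi_k\|^2]\le2\varrho^2$.

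Let $R$ be the diameter of $\{x_t,\dots,x_{t+M-1}\}$. By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{\mathcal E}R^2]\le2M^2\eta^2\varrho^2=\frac{2\varrho^2}{\rho\epsilon}.$$
Expand $\nabla f$ to first order around $\bar x$. The linear terms average to zero, so $\|\nabla f(\bar x)-\operatorname{avg}a_k\|\le\frac\rho2R^2$.

Since $a_k=g_k-\xi_k$, these bounds give
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla f(\bar x)\|\big]\le4\sqrt2\,\varrho+\varrho^2/\epsilon<\epsilon/20.$$
By Markov's inequality, the failure probability is at most $1/20+1/20$. ∎
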